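# Exact Concave Penalties for a Reverse Convex Constraint Can Require Exponentially Large Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A concave constraint function that is non-negative on a polytope is an exact penalty, and the penalized problem is again concave. We determine the cost of reaching this situation from a constraint that changes sign. The reformulations considered use one new polytope, mapped affinely to the original space, and preserve exactly the optimal value of every linear objective. For one concave quadratic constraint with rational data, the least number of facets is $\sqrt{\rho+1}$ up to a factor polynomial in the input size, where $2^\rho$ is the degree of the field generated by the extreme feasible points. For the cube $[0,1]^{n+1}$ with an explicit ball removed, it is $\Theta(2^{n/2}/n)$. The lower bounds allow arbitrary real coefficients and arbitrary concave penalties. The upper bounds are attained by mixed zero-one programs with real coefficients.

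## 1. Introduction

Suppose that $K\subset\mathbb R^n$ is a polytope, $g$ is a continuous concave function on $K$, and $f$ is a finite concave function on $\mathbb R^n$. Our subject is the program

$$\alpha=\min\{f(x):x\in K,\ g(x)\le 0\},\tag{P}$$

which we always assume to be feasible.

Le Thi Hoai An, Pham Dinh Tao and Le Dung Muu [14, Theorems 1 and 2] proved the following for finite concave $f$ and $g$. If $g\ge0$ on $K$, then for all large $t$ the concave program

$$\min\{f(x)+tg(x):x\in K\}\tag{$\mathrm P_t$}$$

has the same value and the same solutions as (P). In particular, there is no Lagrangian duality gap. They also showed that optimization over a polyhedral Pareto set, bi-level linear programs, complementarity constraints and zero-one constraints can be written with $g\ge0$. Later exact penalty theorems [12, 13] admit concave constraints of arbitrary sign, but they penalize the violation $\max(0,g)$, which is in general not concave. This leaves the question whether the sign condition is a real restriction, or whether it can always be arranged with a moderate number of additional variables and linear constraints.

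We answer this question with the following constraint on $[0,1]^{n+1}$:

$$g_\delta(x)=\sum_{i=1}^n x_i(1-x_i)+\delta\Big(\sum_{i=1}^n2^{-i}x_i-x_0^2\Big)\le0 .\tag{1}$$

For $\delta=0$ this is the zero-one constraint of [14]. For every $\delta>0$, we prove that the smallest polytope carrying an exact concave penalty reformulation, in the sense of Subsec. 2.1, has $\Theta(2^{n/2}/n)$ facets. The same order is needed to close the duality gap with one concave quadratic constraint of either sign. The obstruction is the degree of a number field, and for a rational quadratic constraint we show that it is the only obstruction, up to polynomial factors. These results concern exact reformulations: close approximations of (1) have polynomial size.

The closest lower bounds come from the theory of extended formulations. Those of [6] do not allow a non-convex constraint, and their mixed-integer versions [4, 9] limit the number of integer variables. Those of [7, 15] concern generic polytopes or polytopes obtained by counting. We know of no earlier superpolynomial bound for a polytope specified by short rational data when the number of integer variables is unrestricted. Our lower bound adapts a dimension count from algebraic complexity [2, 16], where square roots of primes are a known source of hard instances [2, 8]. That count loses a logarithmic factor against the generic bound of [7]. Most of our work goes into showing that the loss is real here. For this we combine dense graphs made of induced matchings [1, 3] with codes having disjoint recovery sets [5].

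Section 2 defines the reformulations, describes the example and introduces a tool for building zero-one programs. Section 3 proves the general bounds, their counterpart for Lagrangian duality, and the sharp estimate for (1).

## 2. Non-Negative Liftings of Problem (P)

We write $\operatorname{co}$ for the convex hull and $V(\cdot)$ for the vertex set of a polytope. Logarithms are to base 2, and all implied constants are absolute. Put

$$X=\{x\in K:g(x)\le0\},\qquad P=\operatorname{co}X .$$

The following fact is classical [10].

**Lemma 1.** *The set $P$ is a polytope. Each of its vertices is a vertex of $K$, or a zero of $g$ inside an edge of $K$ on which $g$ does not vanish identically.*

*Proof.* An extreme point $x$ of the compact set $P$ belongs to $X$. Let $F$ be the face of $K$ containing $x$ in its relative interior. If $\dim F\ge2$, choose $d\neq0$ parallel to $F$ and orthogonal to a supergradient of $g|_F$ at $x$. Then $x\pm\tau d\in X$ for small $\tau>0$, a contradiction. If $\dim F=1$, the same contradiction arises when $g(x)<0$ or $g|_F=0$. Finally, an edge contains at most two extreme points of $P$. ■

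### 2.1. Liftings and Exact Penalty

A *non-negative lifting* of $(K,g)$ consists of a polytope $Q$ of any dimension, a finite concave function $h\ge0$ on $Q$, and an affine map $\pi$ into $\mathbb R^n$, such that

$$\operatorname{co}\pi(Z)=P,\qquad\text{where } Z=\{y\in Q:h(y)=0\}.$$

Its *size* is the number of facets of $Q$. The coefficients of $Q$ and $\pi$ are arbitrary real numbers, and nothing is charged for the description of $h$.

By the theorem of [14], such a lifting satisfies

$$\alpha=\min\{f(\pi y)+th(y):y\in Q\}\quad\text{for all large }t.\tag{2}$$

By concavity, $Z$ is a union of faces of $Q$. Hence $P$ is the convex hull of the images of some vertices of $Q$, and

$$V(P)\subset\pi(V(Q)).\tag{3}$$

Conversely, suppose that $h$ is finite and concave on $Q$ and that (2) holds for every linear $f$. The choice $f=0$ gives $\min_Q h=0$. The theorem of [14] then shows that the polytopes $\operatorname{co}\pi(Z)$ and $P$ have the same support function. Thus non-negative liftings are precisely the concave reformulations with property (2).

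A *zero-one lifting* is one in which $h(y)=\sum_{i\in I}y_i(1-y_i)$, with $0\le y_i\le1$ on $Q$ for $i\in I$. Let $\sigma$ and $\sigma_{01}$ be the least sizes of a non-negative lifting and of a zero-one lifting. Both depend only on $P$, and $\sigma\le\sigma_{01}$. All liftings constructed below satisfy $\pi(Z)\subset X$, so they also return optimal solutions of (P).

### 2.2. Quadratic Constraints with Rational Data

Call $(K,g)$ a *rational quadratic system* if $K$ is given by rational linear inequalities and $g$ is a concave polynomial of degree at most two with rational coefficients. Let $L\ge2$ be the total bit size of the data.

By Lemma 1, each vertex of $P$ has the form

$$x=\frac{a+b\sqrt D}{\gamma},\tag{4}$$

where $a,b\in\mathbb Z^n$, $\gamma$ is a positive integer, and $D$ is a square-free positive integer. All these integers can be taken smaller than $2^\ell$ in absolute value, with $\ell=L^{O(1)}$. We take $D=1$ when $x$ is rational.

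The positive rationals modulo squares form a vector space over $\mathbb F_2$. Let $\rho$ be the dimension of the subspace spanned by the radicands $D$ in (4). By Kummer theory [11, Chap. VI, §8], if $D_1,\dots,D_j$ are independent in this space, then

$$[\mathbb Q(\sqrt{D_1},\dots,\sqrt{D_j}):\mathbb Q]=2^j.\tag{5}$$

So $2^\rho$ is the degree of the field generated by the coordinates of the vertices of $P$.

The polytope $P$ contains a vertex of $K$, namely one that minimizes $g$. Therefore $\rho\ge1$ implies $\dim P\ge1$.

### 2.3. A Cube with a Ball Removed

Let $K=[0,1]^{n+1}$ with $n\ge2$, and let $g=g_\delta$ be given by (1) with $\delta>0$. Then $g_\delta\ge-\delta$ on $K$. For $\delta=1$, the constraint removes an open Euclidean ball.

Write $\kappa(z)=\sum_{i=1}^n2^{-i}z_i$. On the edge where $(x_1,\dots,x_n)=z\in\{0,1\}^n$, the feasible points are those with $\sqrt{\kappa(z)}\le x_0\le1$. Both ends of this segment are vertices of $P$, because the edge is a face of $K$. Every other edge lies in the facet $x_0=1$, all of whose vertices are feasible, or in the facet $x_0=0$, where only the origin is feasible. By Lemma 1,

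$$V(P)=\big\{(1,z),\ (\sqrt{\kappa(z)},z):z\in\{0,1\}^n\big\}.\tag{6}$$

This set does not depend on $\delta$, so we may assume that $\delta=1$.

The non-zero values of $\kappa$ in (6) are $j/2^n$ with $1\le j<2^n$. Modulo squares they span the same space as the primes below $2^n$. If $\rho_n$ denotes the number of these primes, Chebyshev's estimate gives

$$\rho=\rho_n=\Theta(2^n/n).\tag{7}$$

### 2.4. Switching Networks

A *network* with $m$ gates has an input $y_0$, gate variables $y_1,\dots,y_m$, and real linear forms $\varphi_1,\dots,\varphi_m$ in $y=(y_0,\dots,y_m)$. One or more further linear forms are its *outputs*. A *setting* $\varepsilon\in\{0,1\}^m$ imposes the equations

$$y_i=\varepsilon_i\varphi_i(y),\qquad i=1,\dots,m.\tag{8}$$

We say that gate $i$ *reads* $\varphi_i$, and that it is *on* if $\varepsilon_i=1$. The *weight* of a setting is the number of gates that are on. Feedback is allowed.

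A setting *realizes* a number or vector $\xi$ if (8) has a unique solution for every $y_0$, and the outputs at this solution equal $\xi y_0$. Connecting networks in series multiplies the numbers they realize. We use two elementary networks.

- A *table* stores $M$ real numbers in a square matrix $A$ of order $\lceil\sqrt M\rceil$. Each column gate $C_v$ reads $y_0$, each row gate $R_u$ reads $\sum_vA_{uv}C_v$, and the output is $\sum_uR_u$. Every entry is realized with weight 2.
- An *integer multiplier* has $B+1$ gates, reading $y_0,2y_0,\dots,2^{B-1}y_0$ and $-2^By_0$. Its output is their sum. It realizes every integer in $[-2^B,2^B)$.

For a zero-one variable $\varepsilon_i$, equation (8) follows from the standard linear inequalities

$$|y_i|\le\Gamma\varepsilon_i,\qquad|y_i-\varphi_i(y)|\le\Gamma(1-\varepsilon_i).\tag{9}$$

Any finitely many prescribed solutions of (8) satisfy (9) when $\Gamma$ is large. We express in this way every product of a zero-one variable and a linear form.

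A network may have many unwanted settings. The next lemma excludes them cheaply.

**Lemma 2.** *Suppose that a network with $m\ge2$ gates realizes every vertex of $P$ with weight at most $w$, where $w\ge1$. Then, for every integer $\nu\ge1$,*

$$\sigma_{01}=O\Big(m+\sqrt{|V(P)|/\nu}+\nu w\log m\Big).$$

*Proof.* Choose one such setting for each vertex, and let $\mathcal E$ be the set of chosen settings.

There are at most $(m+1)^w$ settings of weight at most $w$. Let $H$ be a linear form on $\mathbb R^m$ with independent uniform coefficients in $\{1,\dots,(m+1)^{2w}\}$. Two distinct settings have the same value with probability at most $(m+1)^{-2w}$. Hence some such $H$ is injective on the settings of weight at most $w$. Its values on them are integers in $[0,2^B)$, with $B=O(w\log m)$.

Pack the elements of $H(\mathcal E)$, $\nu$ at a time, as the digits of integers written in base $2^B$. Store these integers in a table. Use repetitions to ensure that all $\nu$ digits of every entry belong to $H(\mathcal E)$.

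Now form a mixed zero-one system from the following constraints:

(a) the inequalities (9) for the given network with input 1, and $\sum_i\varepsilon_i\le w$;

(b) the inequalities (9) for the table with input 1, with exactly one row gate and one column gate on;

(c) the equation $\tau=\sum_{j=0}^{\nu-1}2^{jB}\tau_j$, where $\tau$ is the output of the table and each $\tau_j$ is a binary expansion in $B$ new zero-one variables;

(d) the equations $\sum_j\zeta_j=1$ and $H(\varepsilon)=\sum_j\zeta_j\tau_j$, with $\zeta_j\in\{0,1\}$.

Conditions (b)–(d) can be met exactly when $H(\varepsilon)\in H(\mathcal E)$. Together with the weight bound, this means $\varepsilon\in\mathcal E$. So the outputs of the given network range precisely over $V(P)$. The continuous relaxation of the system is bounded and has the stated number of inequalities. ■

## 3. Size of the Liftings and Lagrangian Duality

We first treat an arbitrary rational quadratic system. Fix $c\in\mathbb Z^n$ such that $\langle c,b\rangle\ne0$ for each of the finitely many irrational vertices (4). The following lemma is the dimension count of [2, 16] in the form we need.

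**Lemma 3.** *Let $\eta\in\mathbb R^s$. Suppose that, for each $x\in V(P)$, there are polynomials $F_x,G_x$ with rational coefficients and degree at most $\Delta$ such that $G_x(\eta)\neq0$ and $\langle c,x\rangle=F_x(\eta)/G_x(\eta)$. Then*

$$\rho\le s\log(\rho\Delta+1).$$

*Proof.* Choose vertices $x^1,\dots,x^\rho$ with independent radicands $D_1,\dots,D_\rho$, and put $\xi_i=\langle c,x^i\rangle$. The choice of $c$ gives $\mathbb Q(\xi_i)=\mathbb Q(\sqrt{D_i})$. By (5), the $2^\rho$ products $\prod_{i\in S}\xi_i$, $S\subset\{1,\dots,\rho\}$, are linearly independent over $\mathbb Q$.

Up to a common non-zero factor, these products are the values at $\eta$ of the polynomials

$$\prod_{i\in S}F_{x^i}\prod_{i\notin S}G_{x^i}.$$

So these polynomials are linearly independent over $\mathbb Q$. They have degree at most $\rho\Delta$ in $s$ variables, whence $2^\rho\le(\rho\Delta+1)^s$. ■

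**Theorem 1.** *For every rational quadratic system with non-empty feasible set,*

(i) $\displaystyle\sigma\ge\frac12\sqrt{\frac{\rho}{\log(\rho+2)}}$;

(ii) $\sigma_{01}\le L^{O(1)}\sqrt{\rho+1}$.

*Proof.* (i) We may assume that $\rho\ge1$. Take a non-negative lifting of size $N$, and identify the affine hull of $Q$ with $\mathbb R^e$. Then $1\le e\le N-1$.

Let $\eta$ list the coefficients of the $N$ facet inequalities and of the affine function $y\mapsto\langle c,\pi y\rangle$. Its length is

$$s=(N+1)(e+1)\le2N^2.$$

By (3), each vertex $x$ of $P$ equals $\pi v$ for a vertex $v$ of $Q$. The point $v$ solves a non-singular system of $e$ facet equations. By Cramer's rule, $\langle c,x\rangle$ is a quotient of integer polynomials in $\eta$ of degree at most $e+1\le N$. Lemma 3 gives

$$\rho\le2N^2\log(\rho N+1).$$

If $N\le\rho$, the right side is at most $4N^2\log(\rho+2)$, which proves (i). If $N>\rho$, then (i) is immediate.

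(ii) Choose $\rho$ radicands forming a basis. Every prime factor of a radicand divides one of these, and each of them has fewer than $\ell$ prime factors. So at most $\rho\ell$ primes occur. Arrange them in a square array $(p_{uv})$ of order $\lceil\sqrt{\rho\ell+1}\rceil$, and fill the remaining cells with 1.

Connect in series $\ell$ tables with entries $\sqrt{p_{uv}}$, starting from the input 1. Require exactly one row gate and one column gate to be on in each table. The final output is $\tau=\sqrt{p_1\cdots p_\ell}$, where $p_i$ is the number in the $i$th selected cell.

The zero-one variables of the $i$th table also control a second table, with input 1 and entries $p_{uv}$. We equate its output to a binary expansion, so that the bits of $p_i$ become variables. Further zero-one variables give the bits of $a$, $b$ and $\gamma$. Introduce a continuous variable $x\in K$ and impose

$$\gamma x=a+b\tau,$$

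expressing the products bit by bit through (9).

Finally, require

$$\gamma\ge1,\qquad g\Big(\frac{a+b\sqrt{p_1\cdots p_\ell}}{\gamma}\Big)\le0 .$$

This value of $g$ has the form $r_1+r_2\sqrt{p_1\cdots p_\ell}$ with rational $r_1,r_2$, and its sign is found by comparing signs and squares. The requirement can therefore be tested from the bits by a Boolean circuit of size $L^{O(1)}$. Each Boolean gate is described by a constant number of linear inequalities in zero-one variables.

Every solution of the resulting system has $x\in X$. By (4), every vertex of $P$ occurs. The continuous relaxation is bounded and has $O(\ell\sqrt{\rho\ell+1})+L^{O(1)}$ inequalities. ■

One might hope to remove the duality gap more cheaply by allowing the new constraints to change sign. For concave quadratic constraints, the same obstruction remains.

**Proposition 1.** *Let $(K,g)$ be a feasible rational quadratic system. Let $Q$ be a polytope with $N$ facets, $\pi$ an affine map, and $h_1,\dots,h_k$ concave polynomials of degree at most two, all with arbitrary real coefficients. Suppose that*

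$$\alpha=\sup_{t\in\mathbb R^k_+}\ \min_{y\in Q}\Big\{f(\pi y)+\sum_{i=1}^kt_ih_i(y)\Big\}\tag{10}$$

*for every linear $f$. Then*

$$(k+2)N^2\ge\frac{\rho}{2\log(\rho+2)}.$$

*Proof.* The inner minimum in (10) is attained on $V(Q)$. By linear programming duality, the right side of (10) is the minimum of $\sum_v\lambda_vf(\pi v)$ over

$$\Lambda=\Big\{\lambda\in\mathbb R_+^{V(Q)}:\sum_v\lambda_v=1,\ \sum_v\lambda_vh_i(v)\le0\ \ (i=1,\dots,k)\Big\}.$$

Since $f$ is arbitrary, $P$ is the image of $\Lambda$ under $\lambda\mapsto\sum_v\lambda_v\pi v$.

Assume $\rho\ge1$, so that $1\le e=\dim Q\le N-1$. Define $\eta$ as in the proof of Theorem 1(i), and append the coefficients of the $h_i$ on the affine hull of $Q$. The length of $\eta$ is now at most $(k+2)N^2$.

Each vertex $x$ of $P$ is the image of a vertex $\lambda$ of $\Lambda$. The positive components of $\lambda$ solve a non-singular square system of order at most $k+1$, taken from the equations $\sum_v\lambda_v=1$ and $\sum_v\lambda_vh_i(v)=0$.

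Let $d_v$ be the determinant in Cramer's formula for $v$, and substitute $\lambda_v=d_v^2\mu_v$. The quantities

$$d_v^2,\qquad d_v^2h_i(v),\qquad d_v^2\langle c,\pi v\rangle$$

are integer polynomials in $\eta$ of degree at most $2e+1$. Solving for $\mu$ by Cramer's rule expresses $\langle c,x\rangle$ as a quotient of polynomials of degree at most

$$\Delta=(k+1)(2e+1)\le(k+2)N^2 .$$

If $(k+2)N^2\le\rho$, Lemma 3 gives $\rho\le(k+2)N^2\log(\rho^2+1)$, and the claim follows. Otherwise it is immediate. ■

*Remark 1.* (i) Lemma 1 gives $\log(\rho+2)=O(L)$. The two bounds of Theorem 1 thus agree up to a factor polynomial in $L$. In particular, a family of rational quadratic systems has non-negative liftings of polynomial size if and only if $\rho$ is polynomially bounded.

(ii) The bound of Theorem 1(i) also holds for general mixed-integer linear formulations. Suppose that $P=\operatorname{co}\pi(Y)$, where $Y$ is defined by at most $N$ real linear inequalities in fewer than $N$ variables, some of them integer. Boundedness is not required. Given a vertex $x=\pi y$ with $y\in Y$, fix the integer variables at their values in $y$. In the resulting polyhedron, the points mapped to $x$ form a face. This face contains a minimal face, which is the solution set of a system of tight constraints. A basic solution of that system is given by Cramer's rule, and the fixed integers enter only as coefficients of the polynomials. Lemma 3 again applies with $s\le2N^2$ and $\Delta\le N$.

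For the example (1), Theorem 1(i) gives $\sigma=\Omega(2^{n/2}/n)$. A table of the square roots of the primes below $2^n$ has $\Theta(2^{n/2}/\sqrt n)$ gates, which is too many. To close the gap, we shall store about $n/100$ square roots in each real number and recover them from its powers. This requires one table to perform many multiplications at once without interference.

Induced matchings are used for a similar purpose in [3]. Recall that a matching is *induced* if the graph has no other edge between its endpoints. The graph below is a bipartite version of a construction of Alon, Moitra and Sudakov [1].

**Lemma 4.** *Let $k=16^d$ with $d\ge14$, and let $\beta\le k^{1/16}$ be a positive integer. There is a bipartite graph on $k$ rows and $k$ columns, with a colouring $\chi$ of its vertices by $2\beta^2$ colours, that contains at least $k^2/(8\beta)$ pairwise edge-disjoint induced matchings of size $\beta$. In each of these matchings, the rows have distinct colours and the columns have distinct colours.*

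*Proof.* Rows and columns are words of length $d$ over 16 letters. Join $u$ to $v$ if they agree in at most $d/8$ positions. The average number of agreements is $d/16$, so Markov's inequality gives at least $k^2/2$ edges.

Let $(u,v)$ be an edge and $W$ the set of positions where $u$ and $v$ differ. Then $|W|\ge7d/8$. For $S\subset W$, exchanging the letters of $u$ and $v$ in the positions of $S$ gives an edge $(u_S,v_S)$. These exchanges partition the edges into classes, and the class of $(u,v)$ has $2^{|W|}$ members.

The words $u_S$ and $v_{S'}$ agree on the symmetric difference $S\triangle S'$. Hence subsets whose pairwise symmetric differences exceed $d/8$ in size give an induced matching.

At most $\sum_{i\le d/8}\binom di\le2^{0.55d}$ subsets lie within distance $d/8$ of a given one. Since $\beta\le2^{d/4}$, we can greedily extract an induced matching of size $\beta$ as long as $2^{0.8d}$ members of the class remain. For $d\ge14$ we have $2^{0.8d}\le2^{|W|-1}$. So at least half of each class is used, and we obtain at least $k^2/(4\beta)$ matchings.

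Colour the vertices independently and uniformly. A given matching has two rows or two columns of the same colour with probability at most $2\binom\beta2/(2\beta^2)<1/2$. Some colouring therefore suits at least half of the matchings. ■

**Lemma 5.** *Let $J\ge2$ and $M\ge(8J^2)^{32}$ be integers, and let $\theta_1,\dots,\theta_M$ be real numbers. There is a network with $O(\sqrt M)$ gates that realizes each vector*

$$(1,\theta_j,\theta_j^2,\dots,\theta_j^{J-1}),\qquad j=1,\dots,M,$$

*with weight at most $32J^2$.*

*Proof.* Choose a prime $q$ with $J\le q\le2J$, and put $\beta=2q^2\le8J^2$.

*Encoding.* Divide the numbers into blocks of $q^2$, padding with zeros. Index each block by the points of the plane $\mathbb F_q^2$. Replace the block by $\beta$ symbols: the number $-\theta_p$ for each point $p$, and the sum $\sum_{p\in T}\theta_p$ for each of the $q^2$ non-vertical lines $T$.

If $p\in T$, then $\theta_p$ is the sum of the symbol of $T$ and the symbols of the other points of $T$. Two lines through $p$ have no other common point. Thus $\theta_p$ is the sum of each of $q$ pairwise disjoint sets of symbols. This is a code of the kind studied in [5].

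*Storage.* Let $k=16^d$ be the least power of 16 with $k\ge4\sqrt M$. The hypothesis on $M$ gives $d\ge14$ and $\beta\le k^{1/16}$. Lemma 4 supplies at least $k^2/(16q^2)\ge M/q^2$ matchings, so each block can be given its own matching. Place the symbols of the block on the edges of that matching. Let $A$ be the resulting $k\times k$ matrix, with zeros in all other positions.

*The network.* There is a gate $C_v$ for each column and a gate $R_u$ for each row. For $1\le i<J$ and each colour $l$, there are two further gates $I_{il}$ and $O_{il}$. The outputs are

$$Y_0=y_0,\qquad Y_i=\sum_lO_{il}\quad(1\le i<J).$$

The gates read the following forms:

$$I_{il}:\ Y_{i-1};\qquad C_v:\ \sum_iI_{i,\chi(v)};\qquad R_u:\ \sum_vA_{uv}C_v;\qquad O_{il}:\ \sum_{u:\,\chi(u)=l}R_u .$$

The number of gates is at most $2k+4J\beta^2=O(\sqrt M)$.

*The settings.* Fix one of the numbers $\theta$. The matching of its block contains disjoint edge sets $E_1,\dots,E_{J-1}$ such that

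$$\sum_{(u,v)\in E_i}A_{uv}=\theta\qquad\text{for each }i.$$

For each $(u,v)\in E_i$, turn on $I_{i,\chi(v)}$, $C_v$, $R_u$ and $O_{i,\chi(u)}$. All other gates are off and have value zero. The weight is at most $4\beta\le32J^2$.

Let $(u,v)\in E_i$. The columns of the matching have distinct colours and the sets $E_i$ are disjoint, so

$$C_v=I_{i,\chi(v)}=Y_{i-1}.$$

The matching is induced, so $A_{uv'}=0$ for every other column $v'$ that is on. Its rows have distinct colours. Hence

$$O_{i,\chi(u)}=R_u=A_{uv}Y_{i-1}.$$

The equations (8) are therefore triangular and have a unique solution. Summing over $E_i$ gives $Y_i=\theta Y_{i-1}$. ■

We can now prove our main theorem.

**Theorem 2.** *Let $K=[0,1]^{n+1}$ and let $g=g_\delta$ be given by (1), with any $\delta>0$. Each of the following quantities is $\Theta(2^{n/2}/n)$, with constants independent of $\delta$:*

(i) *the least size $\sigma$ of a non-negative lifting;*

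(ii) *the least size $\sigma_{01}$ of a zero-one lifting;*

(iii) *the least number of facets of a polytope $Q$ for which (10) holds for all linear $f$, with some affine map $\pi$ and one concave quadratic function $h_1$ of arbitrary sign.*

*Proof.* The lower bounds follow from (7), Theorem 1(i) and Proposition 1. A zero-one lifting satisfies (10) by (2) and weak duality. It therefore remains to prove that $\sigma_{01}=O(2^{n/2}/n)$, and we may assume that $n$ is large.

Put

$$r=\lfloor n/100\rfloor,\qquad J=2^r,\qquad M=\lceil\rho_n/r\rceil=\Theta(2^n/n^2).$$

Then $(8J^2)^{32}\le2^{96+0.64n}\le M$. Cover the primes below $2^n$ by $M$ groups of $r$ primes each.

Consider a group $p_1,\dots,p_r$. For $u\in\{-1,1\}^r$, put $\theta_u=\sum_iu_i\sqrt{p_i}$. Writing $\mathbf 1=(1,\dots,1)$, define

$$\theta=\theta_{\mathbf 1},\qquad\omega=\prod_{u\ne\mathbf 1}(\theta-\theta_u)>0 .$$

We use the classical interpolation polynomials

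$$G_i(T)=\sum_uu_i\sqrt{p_i}\prod_{v\ne u}(T-\theta_v),\qquad i=1,\dots,r.$$

Regard the $\sqrt{p_j}$ as indeterminates. Changing the sign of one of them only permutes the summands, so each occurs only to even powers. Hence $G_i\in\mathbb Z[T]$. Its degree is less than $J$, and its coefficients are bounded in absolute value by

$$J\,2^{n/2}\big(1+r2^{n/2}\big)^{J-1}<2^{nJ}.$$

At $T=\theta$ only the summand $u=\mathbf 1$ survives, so

$$\sqrt{p_i}=G_i(\theta)/\omega.\tag{11}$$

Apply Lemma 5 to the $M$ numbers $\theta$, one for each group. Feed each of the $J$ outputs into an integer multiplier with $nJ+1$ gates, and add the results. Feed this sum into a table of the $M$ numbers $1/\omega$. By (11), this network realizes $\sqrt p$ for every prime $p<2^n$. It has $O(\sqrt M+nJ^2)$ gates, and the settings used have weight $O(nJ^2)$.

Next let $2\le j<2^n$, and let $p$ be the largest prime factor of $j$. We claim that

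$$j=p\,j_1j_2\qquad\text{with integers }j_1,j_2\le2^{2n/3}.$$

If $j/p\le2^{2n/3}$, take $j_2=1$. Otherwise $p<2^{n/3}$. In that case, multiply prime factors of $j/p$ until the product first exceeds $2^{n/3}$, and call this product $j_1$. Both bounds then hold.

Append in series two tables of the square roots of the positive integers up to $2^{2n/3}$. They have $O(2^{n/3})$ gates. After scaling the output by $2^{-n/2}$, the network realizes $\sqrt{j/2^n}$ for all $2\le j<2^n$. It realizes 0 when all gates are off. Two more gates in parallel supply the values $2^{-n/2}$ and $1$, and $n$ further gates reading $y_0$ supply the outputs $x_1,\dots,x_n$.

Every one of the $2^{n+1}$ vertices in (6) is now realized, by a network with

$$m=O(2^{n/2}/n),\qquad w=O(nJ^2).$$

Since $J^2\le2^{n/50}$, Lemma 2 with $\nu=n^2$ gives

$$\sigma_{01}=O\big(2^{n/2}/n+n^4J^2\big)=O(2^{n/2}/n).\qquad\blacksquare$$

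*Remark 2.* (i) In this example $\sigma=\Theta(\sqrt{\rho/\log\rho})$, so the logarithm in Theorem 1(i) cannot be removed. The lifting has $O(2^n/n^2)$ coefficients, fewer by a factor of order $n$ than the number of independent square roots it produces.

(ii) The four problem classes treated in [14] are all given by a non-negative concave function on a polytope. The lower bound of Theorem 2 thus applies to every exact reformulation of (1), through an affine map, in any of these classes.

(iii) Exactness is essential. The feasible points of (1) with $x_0\in2^{-B}\mathbb Z$ and $x_1,\dots,x_n\in\{0,1\}$ are recognized by a Boolean circuit of size polynomial in $n+B$. They therefore have a zero-one description of polynomial size, and their convex hull is within Hausdorff distance $2^{-B}$ of $P$.

We end by showing that no continuous concave constraint on a cube has a larger exponential rate than the ball.

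**Proposition 2.** *If $K=[0,1]^n$ and $g$ is any continuous concave function on $K$ with $X\neq\emptyset$, then $\sigma_{01}=O(\sqrt n\,2^{n/2})$.*

*Proof.* By Lemma 1, $P$ has at most $n2^n$ vertices, and each has at most one coordinate outside $\{0,1\}$. Store these coordinates in a table with output $\tau$. Let the $i$th output of the network be the sum of two further gates, reading $y_0$ and $\tau$. This network has $O(\sqrt{n2^n})$ gates and realizes every vertex with weight at most $n+2$. Apply Lemma 2 with $\nu=1$. ■

*Remark 3.* On a cube, exponentially fine coefficients such as those in (1) are needed. If $g$ is a concave quadratic with integer coefficients bounded by a polynomial in $n$, then its discriminants along the edges are polynomially bounded. So is $\rho$, and Theorem 1(ii) gives a zero-one lifting of polynomial size.

## References

1. N. Alon, A. Moitra, and B. Sudakov, Nearly complete graphs decomposable into large induced matchings and their applications, *J. European Mathematical Society* **15** (2013) 1575–1596.
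2. W. Baur and K. Halupczok, On lower bounds for the complexity of polynomials and their multiples, *Computational Complexity* **8** (1999) 309–315.
3. Y. Birk, N. Linial, and R. Meshulam, On the uniform-traffic capacity of single-hop interconnections employing shared directional multichannels, *IEEE Trans. Information Theory* **39** (1993) 186–191.
4. A. Cevallos, S. Weltge, and R. Zenklusen, Lifting linear extension complexity bounds to the mixed-integer setting, in: *Proc. 29th ACM–SIAM Symposium on Discrete Algorithms*, 2018, pp. 788–807.
5. A. Fazeli, A. Vardy, and E. Yaakobi, Codes for distributed PIR with low storage overhead, in: *Proc. IEEE International Symposium on Information Theory*, 2015, pp. 2852–2856.
6. S. Fiorini, S. Massar, S. Pokutta, H.R. Tiwary, and R. de Wolf, Exponential lower bounds for polytopes in combinatorial optimization, *J. ACM* **62** (2015), Article 17.
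7. S. Fiorini, T. Rothvoß, and H.R. Tiwary, Extended formulations for polygons, *Discrete and Computational Geometry* **48** (2012) 658–668.
8. J. Heintz and J. Morgenstern, On the intrinsic complexity of elimination theory, *J. Complexity* **9** (1993) 471–498.
9. R. Hildebrand, R. Weismantel, and R. Zenklusen, Extension complexity lower bounds for mixed-integer extended formulations, in: *Proc. 28th ACM–SIAM Symposium on Discrete Algorithms*, 2017, pp. 2342–2350.
10. R.J. Hillestad and S.E. Jacobsen, Linear programs with an additional reverse convex constraint, *Applied Mathematics and Optimization* **6** (1980) 257–269.
11. S. Lang, *Algebra*, revised 3rd ed., Springer-Verlag, New York, 2002.
12. Le Thi Hoai An, Huynh Van Ngai, and Pham Dinh Tao, Error bounds via exact penalization with applications to concave and quadratic systems, *J. Optimization Theory and Applications* **171** (2016) 228–250.
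13. Le Thi Hoai An, Pham Dinh Tao, and Huynh Van Ngai, Exact penalty and error bounds in DC programming, *J. Global Optimization* **52** (2012) 509–535.
14. Le Thi Hoai An, Pham Dinh Tao, and Le Dung Muu, Exact penalty in d.c. programming, *Vietnam J. Mathematics* **27** (1999) 169–178.
15. T. Rothvoß, Some 0/1 polytopes need exponential size extended formulations, *Mathematical Programming* **142** (2013) 255–268.
16. V. Shoup and R. Smolensky, Lower bounds for polynomial evaluation and interpolation problems, *Computational Complexity* **6** (1997) 301–311.
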